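# A sharp threshold for down-sampling the Fisher information under nearest-neighbor noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hellmuth, Klingenberg and Li down-sample experiments with correlated Gaussian noise by sketching the Fisher information matrix. We determine how much information the selected sensors can be guaranteed to carry when the $N$ candidate sites form a cubic grid in dimension $d\ge2$ and the noise precision matrix couples only nearest neighbors. We take the worst case over sensitivities and over such noise, with no bound on its condition number. For $K$ parameters there is a threshold at order $N^{1-1/d}K^{1/d}$ sensors, with constants depending only on $d$. Below it, no positive fraction of the information can be guaranteed. Above it, $c$ sensors can retain a fraction of order $c/N$, which is optimal. In the plane, condition number $O((N/K)^3\varepsilon^{-2})$ is enough to hold every design below the threshold to a fraction $\varepsilon$. A lower bound of order $N^{1-1/d}$ holds for every fixed model without insensitive sites, including Schrödinger potential reconstruction. Off the grid, a precision matrix with boundedly many entries per row can force order $N/\log N$ sensors.

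**Keywords:** experimental design, Fisher information matrix, correlated noise, Gaussian Markov random fields, lower bounds, Schrödinger potential reconstruction

## 1. Introduction

Suppose that a parameter $p\in\mathbb R^K$ is to be recovered from observations
$$y(\xi)=\mathcal F(\xi,p)+\eta(\xi),\qquad \xi\in\Xi,\quad |\Xi|=N,$$
where $\eta\sim\mathcal N(0,\Gamma)$ and $\Gamma\succ0$. Let $G\in\mathbb R^{N\times K}$ be the derivative of $\mathcal F$ at a nominal parameter $p_*$. If sensors are placed only on $S\subset\Xi$, the Fisher information matrix (FIM) of the recorded data is
$$\mathcal I(S)=G_S^\top(\Gamma_{SS})^{-1}G_S. \tag{1}$$
Assuming that $G$ has full column rank, we measure the design $S$ by its *efficiency*
$$\operatorname{eff}(S)=\min_{\theta\ne0}\frac{\theta^\top\mathcal I(S)\theta}{\theta^\top\mathcal I(\Xi)\theta}.$$
Efficiency at most $\varepsilon$ means that down-sampling inflates the Cramér–Rao bound for some linear functional of $p$ by a factor of at least $1/\varepsilon$.

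Hellmuth, Klingenberg and Li [8] seek small designs that preserve the sensitivity of the full experiment. To handle correlations, they sample pairs of sites and reweight the corresponding entries of $\Gamma^{-1}$. Their Theorem 3 controls the spectrum of the resulting sketch. The method is most natural when $\Gamma^{-1}$ is prescribed directly, and one of their test models gives it a five-point stencil. The sketch is in general different from (1), however, so a basic question remains:

> *If the precision matrix couples only neighboring sites, how many sensors are needed to retain any positive fraction of the information?*

For uncorrelated noise, a constant multiple of $K$ sensors already achieves efficiency of order $c/N$, where $c$ is the number of sensors [2]. One might expect local correlations to cost only a constant factor. We show that on a $d$-dimensional grid, $d\ge2$, the worst-case answer is instead
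$$c_*=N^{1-1/d}K^{1/d},$$
up to constants depending on $d$ (Theorem 1). The lower bound applies to every choice of sites, so no sampling distribution, reweighting or stopping rule avoids it. The examples are ill-conditioned, as they must be, but in the plane a polynomial condition number suffices (Theorem 3). At the price of the factor $K^{1/d}$, the forward model can be fixed in advance, provided that no site is insensitive (Theorem 2).

Liu et al. [13] showed that truncating $\Gamma^{-1}$ does not give (1), although it approximates (1) under weak correlation. They also gave selection algorithms for the exact FIM. Subset selection in Gaussian Markov random fields is studied in [10, 14], with the different aim of predicting the field. These works compare an algorithm with the best subset, whereas we compare the best subset with the full experiment. For nearest-neighbor noise, we know of no earlier lower bound on the threshold beyond the rank condition $c\ge K$.

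The closest constructions come from other subjects. Colin de Verdière [6] built positive semidefinite operators with large kernels on planar graphs. Kelner, Koehler, Meka and Rohatgi [11] used ill-conditioned precision matrices on grids to defeat the preconditioned Lasso. We make the noise act as Shamir's secret sharing scheme [15], with the parameter as the secret. We borrow from [4] the observation that the square of the secret is a linear combination of the squared shares. Hiding a secret from a few probes of a circuit is the theme of [9]. Our upper bound combines nested dissection [7] with the barrier method of [3].

Section 2 collects two tools. Section 3 proves the threshold and examines its scope. Section 4 treats the Schrödinger equation, and Section 5 concludes.

## 2. Preview of technical preparations

Unless stated otherwise, $\Xi=\{1,\dots,n\}^d$ with $d\ge2$, $N=n^d$ and $1\le K\le N$. A symmetric matrix indexed by $\Xi$ is *nearest-neighbor* if its $(\xi,\zeta)$ entry vanishes whenever $\|\xi-\zeta\|_1>1$. We use the same term for noise whose precision matrix has this property.

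### 2.1. Selecting matrices without weights

**Lemma 1.** *Let $A_1,\dots,A_L\in\mathbb R^{K\times K}$ be positive semidefinite, and let $0<q\le1/4$. There is $J\subset\{1,\dots,L\}$ with*
$$|J|\le 9K+8qL\qquad\text{and}\qquad\sum_{i\in J}A_i\succeq q\sum_{i=1}^LA_i .$$

This is a variant of the results of [2, 3, 5]. Appendix A gives a proof.

### 2.2. Linear circuits on the grid

Consider an array of registers indexed by $j\in\{1,\dots,w\}^{d-1}$. A *sweep* is specified by a direction $e\in\{\pm e_1,\dots,\pm e_{d-1}\}$ and real coefficients $\alpha_j,\beta_j$, with $\beta_j=0$ if $j-e$ is not a register. It maps a state $v$ to the state $v'$ defined recursively along $e$ by
$$v'_j=\alpha_jv_j+\beta_jv'_{j-e}. \tag{2}$$
A *circuit* is a sequence of $T$ sweeps, producing states $v^0,\dots,v^T$. In the initial state $v^0$, certain *input* registers are free and the others are zero.

**Lemma 2.** *Let $s\ge\max(2w,2T+1)$. There is a nearest-neighbor matrix $Q\succeq0$ on $\{1,\dots,s\}^d$ whose kernel is parametrized linearly and bijectively by the inputs of the circuit. The kernel element $x$ belonging to given inputs satisfies $x(2j,2t+1)=v^t_j$ for all $j$ and $0\le t\le T$.*

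*Proof.* The last coordinate serves as time. The sites $(2j,1)$ of the input registers are left free. For sweep $t$ with direction $e$, and for each register $j$, abbreviate
$$a=x(2j,2t),\quad u=x(2j,2t+1),\quad b=x(2j-e,2t+1),\quad u'=x(2j-e,2t).$$
Impose the equation $a=x(2j,2t-1)$. If $\beta_j=0$, also impose $u=\alpha_ja$. Otherwise impose
$$b=x(2j-2e,2t+1),\qquad u=\alpha_ja+\beta_jb,\qquad u'=\alpha_ja-\beta_jb. \tag{3}$$
At every remaining site impose $x=0$.

Each non-input site is the left-hand side of exactly one equation. Order the sweeps by time, and the registers within a sweep along $e$. The system is then triangular and reproduces (2).

Let $x^\top Qx$ be the sum of the squared residuals of all equations. Then $\ker Q$ is the solution space. Every equation involves one site or two adjacent sites, except the last two in (3). Those two together contribute
$$u^2+u'^2+2\alpha_j^2a^2+2\beta_j^2b^2-2u(\alpha_ja+\beta_jb)-2u'(\alpha_ja-\beta_jb).$$
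The product $ab$ has cancelled. The remaining products $ua,ub,u'a,u'b$ belong to the four edges of a unit square, so $Q$ is nearest-neighbor. ∎

## 3. The general program

### 3.1. Setup and main result

Write $W=\Gamma^{-1}$. The matrix $(\Gamma_{SS})^{-1}$ is the Schur complement of $W$ onto $S$, and therefore
$$\theta^\top\mathcal I(S)\theta=\min\{x^\top Wx:\ x_S=(G\theta)_S\}. \tag{4}$$
Both halves of the proof rest on this identity. The efficiency that $c$ sensors can guarantee is
$$E(c)=\inf_{G,\Gamma}\ \max_{|S|\le c}\operatorname{eff}(S),$$
where $G\in\mathbb R^{N\times K}$ has full column rank and the noise is nearest-neighbor. The design may depend on both $G$ and $\Gamma$.

**Theorem 1.** *Let $d\ge2$, $1\le K\le N=n^d$ and $c_*=N^{1-1/d}K^{1/d}$.*

*(i) If $c<(16d)^{1-d}c_*$, then $E(c)=0$.*

*(ii) If $72d\,c_*\le c\le N$, then $\dfrac{c}{96dN}\le E(c)\le\dfrac cN$.*

### 3.2. Hiding the parameter

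The precision matrix will have three parts. A large part confines the noise near a subspace $\mathcal Z$. A second part may be indefinite, but on $\mathcal Z$ it is a sum of $K$ squares that few sensors cannot determine. A small third part makes the matrix invertible.

**Lemma 3.** *Let $Q\succeq0$ have kernel $\mathcal Z$, let $D$ be symmetric, and let $\ell:\mathcal Z\to\mathbb R^K$ be linear and onto, with*
$$x^\top Dx=\|\ell(x)\|^2\qquad(x\in\mathcal Z).$$
*Choose $G$ with columns in $\mathcal Z$ such that $\ell(G\theta)=\theta$ for all $\theta$. For each $\delta>0$, the matrix*
$$W=MQ+D+\delta I \tag{5}$$
*is positive definite for large $M$. Whenever $W\succ0$, and $x^S\in\mathcal Z$ vanishes on $S$ and has $\ell(x^S)\neq0$, we have*
$$\operatorname{eff}(S)\le\delta\,\frac{\|G\ell(x^S)-x^S\|^2}{\|\ell(x^S)\|^2}. \tag{6}$$

*Proof.* Write $W$ in blocks with respect to $\mathcal Z\oplus\mathcal Z^\perp$. The block on $\mathcal Z$ is at least $\delta I$. Only the block on $\mathcal Z^\perp$ depends on $M$, and $Q$ is positive definite there. Taking a Schur complement shows that $W\succ0$ for large $M$.

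On $\mathcal Z$ we have $x^\top Wx=\|\ell(x)\|^2+\delta\|x\|^2$. Put $\theta=\ell(x^S)$. Then $\theta^\top\mathcal I(\Xi)\theta\ge\|\theta\|^2$. The vector $x=G\theta-x^S$ lies in $\mathcal Z$, agrees with $G\theta$ on $S$, and has $\ell(x)=0$. By (4), $\theta^\top\mathcal I(S)\theta\le\delta\|x\|^2$. ∎

*Proof of Theorem 1(i).* The grid contains $K$ disjoint cubes of side
$$s=\big\lfloor n/\lceil K^{1/d}\rceil\big\rfloor\ge n/(4K^{1/d}). \tag{7}$$
If $s<2d$, then $c_*=K(n/K^{1/d})^{d-1}<(8d)^{d-1}K$. Hence $c<K$, and every $\mathcal I(S)$ with $|S|\le c$ is singular. We may therefore assume $s\ge2d$. Put $m=\lfloor s/(2d)\rfloor\ge s/(4d)$, so that
$$Km^{d-1}\ge(16d)^{1-d}c_*>c. \tag{8}$$

*Step 1: a circuit that evaluates polynomials.* Take $w=2m-1$, with input registers $\{1,\dots,m\}^{d-1}$. In each of the directions $e_1,\dots,e_{d-1}$, perform $m$ sweeps that form prefix sums. Thus $\alpha_j=\beta_j=1$, except that $\beta_j=0$ at the boundary. There are $T=(d-1)m$ sweeps, and $\max(2w,2T+1)\le2dm\le s$.

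Along one axis, $m$ prefix sums send the unit vector at $i\le m$ to the sequence equal to $\binom{j-i+m-1}{m-1}$ for $j\ge i$ and to zero for $1\le j<i$. For all $j\ge1$ this sequence agrees with the polynomial
$$\psi_i(j)=\frac1{(m-1)!}\prod_{r=1}^{m-1}(j-i+r).$$
The matrix $(\psi_i(j))_{i,j\le m}$ is triangular with unit diagonal. Hence $\psi_1,\dots,\psi_m$ form a basis of the polynomials of degree less than $m$.

Taking tensor products, the inputs correspond bijectively to the polynomials $f$ on $\mathbb R^{d-1}$ of degree less than $m$ in each variable. The final state is $v^T_j=f(j)$.

Place a copy of this circuit in each cube using Lemma 2, and impose $x=0$ outside the cubes. This gives a nearest-neighbor $Q\succeq0$ on $\Xi$. Its kernel $\mathcal Z$ is identified with the $K$-tuples $(f_1,\dots,f_K)$ of such polynomials, and has dimension $Km^{d-1}$.

*Step 2: choosing the secret.* By (8), for each $S$ with $|S|\le c$ there is a nonzero $x^S\in\mathcal Z$ that vanishes on $S$. Fix one for each $S$. These finitely many vectors involve finitely many nonzero polynomials. Choose $\tau\in\mathbb R^{d-1}$ at which none of these polynomials vanishes, and set
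$$\ell(x)=(f_1(\tau),\dots,f_K(\tau)).$$
The map $\ell$ is onto, and $\ell(x^S)\ne0$ for every $S$ with $|S|\le c$.

*Step 3: the squared secret is a diagonal form.* The polynomial $f_k^2$ has degree at most $2m-2$ in each variable. Lagrange interpolation on the registers $\{1,\dots,2m-1\}^{d-1}$ gives real weights $\lambda_j$, depending only on $\tau$, such that
$$f_k(\tau)^2=\sum_j\lambda_jf_k(j)^2.$$
Let $D$ be diagonal, with entry $\lambda_j$ at the site $(2j,2T+1)$ of each cube and zero elsewhere. Then $x^\top Dx=\|\ell(x)\|^2$ on $\mathcal Z$.

Lemma 3 now applies, and the matrix (5) is nearest-neighbor. The finitely many quotients in (6) do not depend on $\delta$. Letting $\delta\to0$ gives $E(c)=0$. ∎

**Remark 1 (Other sensors).** Step 2 uses only that there are finitely many designs, each imposing at most $c$ linear conditions. The analogue of (4) holds for general linear measurements. Part (i) therefore remains true when the sensors are chosen from any finite list of linear functionals fixed before the noise, such as local averages or Fourier coefficients.

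### 3.3. Designs above the threshold

*Proof of Theorem 1(ii).* For the upper bound on $E(c)$, take $\Gamma=I$ and let the first column of $G$ be all ones. In that direction, $c$ sensors retain the fraction $c/N$.

For the lower bound, fix $G$ and a nearest-neighbor $W\succ0$. We decompose $W$ along a nested dissection, as in the clique decomposition of [1].

Start with the box $\Xi$ at level $0$. From a box $B$, remove the set $\Sigma_B$ formed by $d$ coordinate hyperplanes through a middle site. The at most $2^d$ nonempty boxes that remain are the children of $B$, and no two of them are adjacent. Level $h$ has at most $2^{dh}$ boxes, all with sides at most $n2^{-h}$, and it is empty if $2^h>n$.

Let $\partial B$ be the set of sites outside $B$ that are adjacent to $B$. For a box at level $h$, the set $R_B=\Sigma_B\cup\partial B$ satisfies
$$|R_B|\le3d\,(n2^{-h})^{d-1}. \tag{9}$$

For $U\subset\Xi$, define
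$$\Psi_U(x)=x^\top Wx-\min\{y^\top Wy:\ y=x\text{ outside }U\}=(Wx)_U^\top(W_{UU})^{-1}(Wx)_U,$$
with $\Psi_\emptyset=0$. For a box $B$, put $U=B\setminus\Sigma_B$ and $F_B=\Psi_B-\Psi_U$.

The first expression for $\Psi$ shows that $F_B\ge0$ and that $F_B$ does not depend on $x_U$. The second shows that $F_B$ depends only on the values of $x$ on $B\cup\partial B$. So $F_B$ depends only on the values on $R_B$.

Since $W_{UU}$ is block diagonal over the children $B'$ of $B$, we have $\Psi_U=\sum_{B'}\Psi_{B'}$. The sum over all boxes therefore telescopes:
$$\sum_BF_B(x)=\Psi_\Xi(x)=x^\top Wx.$$

Define $A_B\succeq0$ by $\theta^\top A_B\theta=F_B(G\theta)$, so that $\sum_BA_B=\mathcal I(\Xi)$. For any family $\mathcal B$ of boxes, (4) gives
$$\mathcal I\Big(\bigcup_{B\in\mathcal B}R_B\Big)\succeq\sum_{B\in\mathcal B}A_B. \tag{10}$$

Apply Lemma 1 separately at each level, with $q=c/(96dN)$. Let $S$ be the union of the sets $R_B$ over all selected boxes. By (10), $\operatorname{eff}(S)\ge q$.

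It remains to count the sensors. At level $h$ we selected at most $\min(2^{dh},9K)+8q2^{dh}$ boxes. Put $\rho=(9K)^{1/d}\le3K^{1/d}$. Splitting into geometric series at $2^h=\rho$ gives
$$\sum_{h\ge0}2^{-h(d-1)}\min(2^{dh},\rho^d)\le4\rho.$$
Also $\sum_{2^h\le n}2^h\le2n$. Hence (9) yields
$$|S|\le3d\,n^{d-1}(4\rho+16qn)\le36d\,c_*+48d\,qN\le c.\qquad∎$$

### 3.4. Practical considerations

**Fixed forward models.** Theorem 1(i) chooses the sensitivities together with the noise. The dependence on $N$ survives when they are given in advance.

**Theorem 2.** *Let $G\in\mathbb R^{N\times K}$, and let $\theta$ be such that $G\theta$ has no zero entry. Such a $\theta$ exists whenever $G$ has no zero row. For every $\varepsilon>0$ there is a nearest-neighbor noise under which*
$$\theta^\top\mathcal I(S)\theta\le\varepsilon\,\theta^\top\mathcal I(\Xi)\theta\qquad\text{whenever }|S|<(16d)^{1-d}N^{1-1/d}.$$

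*Proof.* Theorem 1(i) with one parameter gives a vector $g$ and a nearest-neighbor noise with covariance $\Gamma_0$, for which all these designs have efficiency less than $\varepsilon$. The finitely many inequalities persist under small changes of $g$. So we may assume that $g$ has no zero entry.

Let $\Lambda$ be the invertible diagonal matrix with $\Lambda g=G\theta$, and put $\Gamma=\Lambda\Gamma_0\Lambda$. Then $\Gamma^{-1}$ is nearest-neighbor. Moreover, $\theta^\top\mathcal I(S)\theta=g_S^\top((\Gamma_0)_{SS})^{-1}g_S$ for every $S$, including $S=\Xi$. ∎

For $K=1$, the threshold is thus of order $N^{1-1/d}$ for *every* model without insensitive sites. The lost direction $\theta$ is the same for all designs. Consequently, $r$ independent experiments of this size, at arbitrary locations, together retain at most the fraction $r\varepsilon$ in that direction.

**Accuracy of a sketch.** The sketch in [8] is a nonnegative combination of the matrices
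$$\mathsf Y_{\xi,\zeta}=\tfrac12W_{\xi\zeta}\big(G_{\xi,:}^\top G_{\zeta,:}+G_{\zeta,:}^\top G_{\xi,:}\big),$$
whose sum is $\mathcal I(\Xi)$. By Carathéodory's theorem, some nonnegative combination of at most $K(K+1)/2$ of them equals $\mathcal I(\Xi)$ exactly.

Now suppose that $K(K+1)<(16d)^{1-d}N^{1-1/d}$ and take the noise of Theorem 2. The sites in these pairs give an exact sketch, yet they have efficiency at most $\varepsilon$. This does not contradict [8, Theorem 3] as a statement about the sketch. It shows that under correlated noise, an accurate sketch does not certify informative data.

**Conditioning.** Let $\kappa$ be the condition number of $\Gamma$, and suppose that $18K\le c\le N$. Applying Lemma 1 to the matrices $G_{\xi,:}^\top G_{\xi,:}$ with $q=c/(16N)$ gives a set $S$ of at most $c$ sites with
$$\mathcal I(S)\succeq\lambda_{\max}(\Gamma)^{-1}G_S^\top G_S\succeq\frac{c}{16N\kappa}\,\mathcal I(\Xi).$$
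So forcing efficiency $\varepsilon$ requires $\kappa\ge c/(16N\varepsilon)$. In the plane, polynomial growth is also sufficient.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $d=2$, $1\le K\le N$ and $0<\varepsilon\le1$, there are a full-rank $G$ and a nearest-neighbor noise with $\kappa\le C(N/K)^3\varepsilon^{-2}$ such that*
$$\operatorname{eff}(S)\le\varepsilon\qquad\text{whenever }|S|<\sqrt{NK}/96.$$

The proof, in Appendix B, replaces polynomial evaluation by a circuit with small integer coefficients.

**Other sparsity patterns.** Theorem 1(ii) uses the small separators of the grid. Sparsity alone gives almost no protection.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every power of two $k\ge2$ and every $\varepsilon>0$, there is a one-parameter model on $N\le Ck\log k$ sites, with at most $C$ nonzero entries in each row of $\Gamma^{-1}$, in which every design with fewer than $k$ sensors has efficiency at most $\varepsilon$.*

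*Proof.* Let $f$ be a real polynomial of degree less than $k$, and let $\omega=e^{\pi i/k}$. The radix-2 fast Fourier transform computes $f(\omega^j)$ for $0\le j<2k$ using $O(k\log k)$ operations of the form $a\pm\omega^rb$. Each value is used at most twice.

Take the real and imaginary parts of all values in this computation as the sites. Leave the $k$ coefficients of $f$ free, and set the other input coordinates to zero. Let $x^\top Qx$ be the sum of the squared residuals of all equations. Then $Q$ has boundedly many entries per row, and $\mathcal Z=\ker Q$ has dimension $k$.

As in Step 2 above, choose a nonzero $x^S\in\mathcal Z$ vanishing on $S$ for each $|S|<k$. Then choose a real $\tau$ at which none of the corresponding polynomials vanishes, and put $\ell(x)=f(\tau)$. Since $\deg f^2<2k$, interpolation gives complex weights $\lambda_j$ with
$$f(\tau)^2=\operatorname{Re}\sum_{j=0}^{2k-1}\lambda_jf(\omega^j)^2.$$
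The right-hand side is a form $x^\top Dx$ that couples only the real and imaginary parts of the same output. Apply Lemma 3 with $\delta$ small. ∎

## 4. Application to Schrödinger potential reconstruction

The test problem of [8] is
$$(-\Delta+p)u_p=\gamma\ \text{ in }X=(-1,1)^2,\qquad u_p=0\ \text{ on }\partial X.$$
Here $\gamma\ge0$ is smooth and not identically zero, and the nominal potential $p_*\ge0$ is smooth. The potential varies along smooth basis functions $\phi_1,\dots,\phi_K$. The candidate measurements are the values of $u_p$ at the interior nodes of a mesh with $N_x$ cells per direction, so $d=2$ and $n=N_x-1$.

**Corollary 1.** *Let $\varepsilon>0$.*

*(a) Suppose that the span of the basis contains a nonzero function $\phi\ge0$, as the cosine basis of [8] does. There is a noise with five-point precision matrix under which every design with fewer than $(N_x-1)/32$ sensors retains at most the fraction $\varepsilon$ of the information in the direction $\phi$.*

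*(b) Suppose that $p_*>0$ on $\overline X$ and $1\le K\le N$. There are $K$ smooth basis functions and a noise with five-point precision matrix such that $\mathcal I(\Xi)\succ0$ and every design with fewer than $(N_x-1)\sqrt K/32$ sensors has efficiency at most $\varepsilon$.*

*Proof.* The derivative $g$ of $u_p$ in a direction $\phi$ solves
$$(-\Delta+p_*)g=-\phi\,u_{p_*},\qquad g|_{\partial X}=0. \tag{11}$$
The strong maximum principle gives $u_{p_*}>0$ in $X$. In case (a), it then gives $g<0$ in $X$, so Theorem 2 applies.

For (b), take $G$ and $\Gamma$ from Theorem 1(i). Choose $g_k\in C_c^\infty(X)$ interpolating the $k$-th column of $G$, and put $\phi_k=(\Delta-p_*)g_k/u_{p_*}$. The potential $p_*+\sum_k\theta_k\phi_k$ is positive for small $\theta$. By (11), its sensitivity matrix at $\theta=0$ is $G$. ∎

For a fixed basis as in (a), the worst-case number of sensors therefore grows linearly in $N_x$. No budget independent of the mesh works for all five-point noise.

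## 5. Discussion

Under nearest-neighbor noise, the worst-case cost of retaining information is the cost of cutting the grid into $K$ pieces. With fewer sensors than that, up to a constant, the noise can hide a parameter from every design. With more, the guarantee has the same order as for independent noise.

These are worst-case statements. Our noise is constructed for the purpose, and we do not claim that the particular noise models tested in [8] behave this way. The constants are not optimized, and Corollary 1(a) is vacuous at the mesh size $N_x=30$ used there. The practical consequence is that under correlated noise a design should be checked with (1), which requires only the small matrix $\Gamma_{SS}$.

Three questions remain open. We do not know the sharp dependence on $\kappa$, even in the plane. We do not know whether polynomially conditioned noise attains the threshold for $d\ge3$. Finally, it may be possible to remove the logarithm from Theorem 4.

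## Appendix A. Proof of Lemma 1

The claim is trivial if $\sum_iA_i=0$. Otherwise, restrict to the range of this sum and apply a congruence, so that $\sum_iA_i=I_k$ with $1\le k\le K$. If $L<4k$, take all indices. Assume now that $L\ge4k$.

For $P=\sum_{i\in J}A_i$, let $\lambda(J)$ be the unique number $\lambda<\lambda_{\min}(P)$ with $\operatorname{tr}(P-\lambda I)^{-1}=L$. Thus $\lambda(\emptyset)=-k/L$. We show that if $\lambda=\lambda(J)\le1/4$, then adding a suitable index increases $\lambda$ by at least $\sigma=1/(8L)$.

Put $Z=(P-\lambda I)^{-1}$. By Cauchy–Schwarz, $\operatorname{tr}Z^2\ge L^2/k\ge4L$. Therefore
$$\sum_{i\notin J}\operatorname{tr}(Z^2A_i)=(1-\lambda)\operatorname{tr}Z^2-L\ge\tfrac12\operatorname{tr}Z^2,\qquad\sum_{i\notin J}\big(1+\operatorname{tr}(ZA_i)\big)\le2L.$$
So some $i\notin J$ satisfies
$$\frac{\operatorname{tr}(Z^2A_i)}{1+\operatorname{tr}(ZA_i)}\ge\frac{\operatorname{tr}Z^2}{4L}=2\sigma\operatorname{tr}Z^2.$$

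Let $Y=(Z^{-1}+A_i)^{-1}\preceq Z$. For $H\succeq0$ we have $(I+H)^{-1}\preceq I-H/(1+\operatorname{tr}H)$. Applying this to $H=Z^{1/2}A_iZ^{1/2}$ gives
$$\operatorname{tr}Y\le L-2\sigma\operatorname{tr}Z^2.$$
The eigenvalues of $\sigma Y$ are at most $1/8$, and $\operatorname{tr}Y^2\le\operatorname{tr}Z^2$. Hence $Y^{-1}-\sigma I\succ0$ and
$$\operatorname{tr}(Y^{-1}-\sigma I)^{-1}\le\operatorname{tr}Y+2\sigma\operatorname{tr}Y^2\le L.$$
This says that $\lambda(J\cup\{i\})\ge\lambda+\sigma$.

Start from $J=\emptyset$ and stop as soon as $\lambda(J)\ge q$. This takes at most $\lceil8qL+8k\rceil\le8qL+9K$ steps, and at that point $P\succeq qI$. ∎

## Appendix B. Proof of Theorem 3

Take the $K$ squares of side $s$ from (7). If $s\le12$, then $\sqrt{NK}/96<K$. In that case $\Gamma=I$ and any full-rank $G$ will do. Otherwise put $m=\lfloor(s-1)/6\rfloor$. Then
$$2\le m\le\sqrt{N/K},\qquad Km/2\ge Ks/24\ge\sqrt{NK}/96 .$$

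*The circuit.* Use $m$ registers, all of them inputs, with values $z_1,\dots,z_m$. Three sweeps exchange the contents of two adjacent registers:
$$(a,b)\to(a,\,a+b)\to(b,\,a+b)\to(b,\,a).$$
Their directions are $+,-,+$. The register being changed has $(\alpha,\beta)=(1,1)$, $(-1,1)$ and $(1,-1)$ respectively. Unchanged registers have $(\alpha,\beta)=(1,0)$. Disjoint pairs can be exchanged simultaneously.

Perform $m$ rounds. In round $r$, exchange registers $j$ and $j+1$ for all $j\equiv r\pmod 2$ with $1\le j<m$. This is the pattern of the odd–even transposition network, which has $\binom m2$ comparators and sorts every input [12, §5.3.4]. The reversed order has $\binom m2$ inversions, so on that input every comparator makes an exchange. It follows that in our circuit each pair of inputs is exchanged exactly once.

There are $3m$ sweeps and $6m+1\le s$. So Lemma 2 places a copy of the circuit in each square. Impose $x=0$ outside the squares, and let $Q$ and $\mathcal Z=\ker Q$ be as before. Note that $\|Q\|=O(1)$.

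*The secret.* In square $k$, put $\ell_k(x)=\sum_iz_i$. Each $z_i$ and each sum $z_i+z_j$ with $i<j$ is stored at a site, and
$$\Big(\sum_iz_i\Big)^2=\sum_{i<j}(z_i+z_j)^2-(m-2)\sum_iz_i^2.$$
Thus $x^\top Dx=\|\ell(x)\|^2$ on $\mathcal Z$ for a diagonal matrix $D$ with $\|D\|\le m$.

*Efficiency.* Group the sites used in each round into *cells*, one for each exchange and one for each idle register. A cell has at most $18$ sites. The *track* of an input consists of its input site and the $m$ cells it passes through. A track has at most $19m$ sites, and each site lies on at most two tracks.

On $\mathcal Z$, the values in a cell with incoming values $a,b$ are among
$$a,\quad b,\quad a+b,\quad b-a,\quad -2a-b,\quad a+2b.$$
Let $x^i\in\mathcal Z$ have input $i$ equal to one and all other inputs zero. Then $x^i$ is supported on track $i$, and $\|x^i\|^2\le76m$.

Take as the $k$-th column of $G$ one such vector from square $k$. A design $S$ with fewer than $Km/2$ sensors misses some track $i$ entirely, say in square $k$. Then $x^S=x^i$ vanishes on $S$ and has $\ell(x^S)=e_k$. So (6) gives $\operatorname{eff}(S)\le304\,m\delta$, provided $W\succ0$. Set $\delta=\varepsilon/(304m)$.

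*Condition number.* Let $x\in\mathbb R^\Xi$ be arbitrary, and let $r$ be its vector of residuals, so that $\|r\|^2=x^\top Qx$. Let $x^0\in\mathcal Z$ have the same inputs as $x$, and put $y=x-x^0$.

The outgoing values of a cell are its incoming values, possibly exchanged, plus combinations of the cell's own residuals with bounded coefficients. By induction over the rounds, $y_\xi$ is a combination with $O(1)$ coefficients of the residuals on the tracks through $\xi$. At sites on no track, $y_\xi=r_\xi$. Cauchy–Schwarz and the bounds on tracks give
$$\|y\|^2\le C_1m^2\,x^\top Qx$$
for an absolute constant $C_1\ge1$.

Since $(x^0)^\top Dx^0\ge0$, we also have
$$x^\top Dx\ge-2m\|x\|\,\|y\|-m\|y\|^2\ge-\frac\delta2\|x\|^2-\frac{3m^2}{\delta}\|y\|^2.$$
With $M=3C_1m^4/\delta$, the matrix (5) therefore satisfies $W\succeq(\delta/2)I$ and $\|W\|=O(M)$. Hence
$$\kappa=O(m^4\delta^{-2})=O(m^6\varepsilon^{-2})=O\big((N/K)^3\varepsilon^{-2}\big).\qquad∎$$
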